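\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Solving Discrete Alignment Games with Two Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In the discrete alignment game with equal costs and penalties, a Hider and a Searcher choose subsets of $n$ locations with positive costs, and the payoff is the cost of the symmetric difference. Gerum and Lidbetter solved this game when exactly one player's subset has a prescribed size, and when both players choose a single location. We derive both solutions, with the same strategies and values, from one lemma whose proof consists of two inequalities at a single location. The idea is to put a price on hiding and a price on searching, after which the locations can be treated separately.

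The same inequalities reduce the game in which both players choose $k$ locations to finding a point on an explicit path in the plane. We also give short proofs of the other theorems of Gerum and Lidbetter, apart from one assertion that is false. Their Hider strategy for subintervals of $[0,1]$ of common length $\alpha$ is not optimal when $0<\alpha\le 1/2$, and we replace it with one that is.
\end{abstract}

\section{Introduction}

An inspector who cannot see which sites are faulty can go wrong by treating a sound site or by passing over a faulty one. The {\em alignment games} of \citet{GL} model the worst case of this problem. A Hider picks a set $H$, a Searcher picks a set $S$, and she pays for each point on which the two sets disagree. These are geometric games in the sense of \citet{Ruckle}.

\citet{GL} solve several variants and do not single out a main theorem. We take it to be their final result, Theorem~11, which has the longest proof and solves the game in which each player picks one of $n\ge3$ locations. Their proof is the only one we know. In its harder case, it divides the replies to each proposed strategy into four classes and evaluates the eight resulting payoffs, using two auxiliary inequalities. The easier case needs a further calculation, and their Theorem~9, in which only the Hider's set has a prescribed size, has a separate proof.

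We replace these calculations with one observation. If $b|H|+a|S|$ is constant, then subtracting it from the payoff does not change the optimal strategies. For suitable prices $a$ and $b$, the proposed strategies form a saddle point at every location separately, and this is visible on writing the payoff at one location in two ways. There is no need to classify replies, and one formula gives all the values.

The tools are standard. The prices are Lagrange multipliers, used to separate an allocation problem as in \citet{Everett}. Marginal probabilities and thresholds are the usual way to describe equilibria of {\em security games} with additive payoffs \citep{KCP,EB} and of related {\em hide-and-seek games} \citep{BD}. In those models payoffs arise only at locations chosen by the attacker, whereas here the Searcher also pays at locations the Hider avoids. We borrow this viewpoint but use no result from those papers. Our contribution is the short argument it yields for alignment games.

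In Section~\ref{sec:def} we define the games. Section~\ref{sec:equal} contains the main proof, which consists of Lemma~\ref{lem:prices} and Subsection~\ref{sec:single}. That section also proves Theorems~9 and~10 of \citet{GL}, and treats the game where both players choose $k>1$ locations, which they left open. In Section~\ref{sec:other} we cover their remaining theorems, numbered 4, 5 and~6, and correct the Hider's strategy in Theorem~5.

\section{Game Definition}\label{sec:def}

Let $[n]=\{1,\ldots,n\}$, let $c_1\ge\cdots\ge c_n>0$ be costs, and write $c(A)=\sum_{j\in A}c_j$. In the game $\Gamma(\mathcal H,\mathcal S)$, the Hider picks $H\in\mathcal H\subseteq2^{[n]}$ and the Searcher picks $S\in\mathcal S\subseteq2^{[n]}$. He maximizes, and she minimizes, the payoff
\[
P(H,S)=c(H\triangle S).
\]
Mixed strategies $h$ and $s$ are {\em optimal}, and $V$ is the {\em value}, if the expected payoffs satisfy $P(H,s)\le V\le P(h,S)$ for all $H\in\mathcal H$ and $S\in\mathcal S$. The family of $k$-element subsets of $[n]$ is denoted by $[n]^{(k)}$.

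The {\em marginals} of a mixed strategy are the probabilities with which it includes each location. The players randomize independently, so strategies with marginals $(x_j)$ and $(y_j)$ have expected payoff
\begin{equation}\label{eq:payoff}
\sum_{j=1}^n c_j(x_j+y_j-2x_jy_j).
\end{equation}

\section{The Discrete Game with Equal Costs and Penalties}\label{sec:equal}

We start with the lemma from which the solutions follow. Write $u^+=\max\{u,0\}$, and for $t\ge0$ let
\[
r_j(t)=\frac{(c_j-t)^+}{2c_j}.
\]

\begin{lemma}\label{lem:prices}
Let $0\le a\le c_n$ and $b\ge0$, and suppose $b|H|+a|S|$ equals a constant $K$ on $\mathcal H\times\mathcal S$. Let $h$ and $s$ be mixed strategies whose marginals $(p_j)$ and $(q_j)$ satisfy
\begin{align}
&p_j\le r_j(a),\quad\text{with equality if } c_j>b,\text{ and with } p_j=0\text{ if } c_j<b;\tag{H}\label{H}\\
&q_j\ge r_j(b),\quad\text{with equality if } c_j>a.\tag{S}\label{S}
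\end{align}
Then $h$ and $s$ are optimal in $\Gamma(\mathcal H,\mathcal S)$, and the value is
\begin{equation}\label{eq:value}
K+\sum_{j=1}^n\frac{(c_j-a)(c_j-b)^+}{2c_j}.
\end{equation}
\end{lemma}

\begin{proof}
Any pair of mixed strategies has $\sum_j(bx_j+ay_j)=K$, so the payoff~\eqref{eq:payoff} equals $K+\sum_jg_j(x_j,y_j)$, where
\[
g_j(x,y)=(c_j-b)x+y\,[c_j-a-2c_jx]=(c_j-a)y+x\,[c_j-b-2c_jy].
\]
By~\eqref{H}, the first bracket is non-negative at $x=p_j$. By~\eqref{S}, the second is non-positive at $y=q_j$. Hence, for all $x,y\in[0,1]$,
\begin{equation}\label{eq:local}
\begin{aligned}
g_j(p_j,y)&\ge(c_j-b)p_j=(c_j-b)^+\,r_j(a),\\
g_j(x,q_j)&\le(c_j-a)q_j=(c_j-a)\,r_j(b).
\end{aligned}
\end{equation}
Both right-hand sides equal the $j$th summand of~\eqref{eq:value}. Summing over $j$ completes the proof.
\end{proof}

The function $g_j$ is the payoff of a $2\times2$ game at location $j$, in which the Hider is charged $b$ for hiding and the Searcher is refunded $a$ for searching. When $c_j$ exceeds both prices, this is a version of Matching Pennies, and $r_j(a)$ and $r_j(b)$ are its equalizing probabilities.

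\subsection{One Set of Fixed Size}

For $1\le k\le n/2$, split $[2k]$ into any two sets of size $k$, and let $h_k$ pick one of them by a fair coin toss. Let $s_k$ pick $[j]$ with probability $r_j(c_{2k})-r_{j+1}(c_{2k})$ for $1\le j<2k$, and $\emptyset$ with the remaining probability $1-r_1(c_{2k})$. Let $h_0$ and $s_0$ both pick $\emptyset$. A superscript $c$ on a strategy means that the chosen set is replaced by its complement.

\begin{theorem}[Gerum and Lidbetter, Theorems 9 and 10]\label{thm:one}
Let $0\le k\le n/2$ and $V_k=c([2k])/2$.
\begin{enumerate}[(i)]
\item The pair $(h_k,s_k)$ is optimal in $\Gamma([n]^{(k)},2^{[n]})$, and $(h_k^c,s_k^c)$ is optimal in $\Gamma([n]^{(n-k)},2^{[n]})$. Both games have value $V_k$.
\item The pair $(s_k^c,h_k)$ is optimal in $\Gamma(2^{[n]},[n]^{(k)})$, and $(s_k,h_k^c)$ is optimal in $\Gamma(2^{[n]},[n]^{(n-k)})$. Both games have value $c([n])-V_k$.
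\end{enumerate}
\end{theorem}

\begin{proof}
The first game is trivial for $k=0$. Otherwise take $a=0$ and $b=c_{2k}$. The marginals of $h_k$ are $1/2=r_j(0)$ on $[2k]$ and $0$ elsewhere, and those of $s_k$ telescope to $r_j(b)$. So Lemma~\ref{lem:prices} applies, and the value is $kb+\sum_{j\le2k}(c_j-b)/2=V_k$. As in \citet{GL}, the other three games follow from the identities $P(H^c,S^c)=P(H,S)$ and $P(S^c,H)=c([n])-P(H,S)$.
\end{proof}

\subsection{One Search and One Hiding Location}\label{sec:single}

We come to the main theorem. Let $n\ge3$, and let $M$ be the largest $m\in\{2,\ldots,n-1\}$ such that
\begin{equation}\label{eq:M}
\sum_{j=1}^m r_j(c_n)\le1,\qquad\text{or equivalently}\qquad\sum_{j=1}^m\frac1{c_j}\ge\frac{m-2}{c_n}.
\end{equation}
This holds for $m=2$, so $M$ exists. The strategies are as follows.

\medskip
\noindent\textbf{Case 1: $M=n-1$.} Let $t=(n-2)/\sum_{i=1}^n1/c_i$. Each player picks $j\in[n]$ with probability $\frac12-\frac{t}{2c_j}$.

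\medskip
\noindent\textbf{Case 2: $M\le n-2$.} The Hider picks each $j\le M$ with probability $\frac12-\frac{c_n}{2c_j}$, and otherwise picks $M+1$. The Searcher picks each $j\le M$ with probability $\frac12-\frac{c_{M+1}}{2c_j}$, and otherwise picks $n$.

\begin{theorem}[Gerum and Lidbetter, Theorem 11]\label{thm:main}
For $n\ge3$, these strategies are well defined and optimal in $\Gamma([n]^{(1)},[n]^{(1)})$. The values in Cases 1 and 2 are, respectively,
\[
\frac12\sum_{j=1}^nc_j-\frac{(n-2)^2}{2\sum_{j=1}^n1/c_j}
\quad\text{and}\quad
\frac12\sum_{j=1}^M\Big(c_j+\frac{c_nc_{M+1}}{c_j}\Big)-\frac{(M-2)(c_n+c_{M+1})}2.
\]
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:prices}, with $K=a+b$.

In Case 1, take $a=b=t$. Since $r_n(c_n)=0$, condition~\eqref{eq:M} also holds for $m=n$, which says that $t\le c_n$. So $p_j=q_j=r_j(t)$. These numbers sum to $1$ by the choice of $t$, and satisfy~\eqref{H} and~\eqref{S}.

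In Case 2, take $a=c_n$ and $b=c_{M+1}$. Then $p_j=r_j(a)$ for $j\le M$, and the definition of $M$ says that $0\le p_{M+1}<r_{M+1}(a)$. This gives~\eqref{H}. Also $q_j=r_j(b)$ for all $j<n$, and $b\ge a$ implies $q_n\ge p_{M+1}\ge0=r_n(b)$. Since $c_n=a$, this gives~\eqref{S}.

With $m=n$ in Case 1 and $m=M$ in Case 2, the value~\eqref{eq:value} expands to
\[
\frac12\sum_{j=1}^m\Big(c_j+\frac{ab}{c_j}\Big)-\frac{(m-2)(a+b)}2.
\]
Substituting $a$ and $b$ gives the stated formulas.
\end{proof}

For $n=2$, the argument of Case 1 works with $t=0$ and gives the value $(c_1+c_2)/2$.

\subsection{Several Searches and Hiding Locations}

The two cases above are the first two segments of a path of candidate prices. Following the path further solves $\Gamma([n]^{(k)},[n]^{(k)})$. This extension is not needed for Theorem~\ref{thm:main}. The cases $k=0,n$ are trivial, so by taking complements we may assume $1\le k\le n/2$.

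The function $F(t)=\sum_jr_j(t)$ is continuous and decreases strictly from $n/2$ to $0$ on $[0,c_1]$. For $i=0,\ldots,k$, define $t_i\in[0,c_1]$ by $F(t_i)=k-i$. Let $L$ be the path with $2k$ segments joining the points
\[
(0,t_0),\ (c_n,t_0),\ (c_n,t_1),\ (c_{n-1},t_1),\ \ldots,\ (c_{n-k+1},t_{k-1}),\ (c_{n-k+1},t_k).
\]

\begin{theorem}\label{thm:kk}
Let $1\le k\le n/2$. Some point $(a,b)\in L$ satisfies
\begin{equation}\label{eq:cross}
\sum_{j:\,c_j>b}r_j(a)\ \le\ k\ \le\sum_{j:\,c_j\ge b}r_j(a).
\end{equation}
For any such point, the value of $\Gamma([n]^{(k)},[n]^{(k)})$ is
\[
k(a+b)+\sum_{j=1}^n\frac{(c_j-a)(c_j-b)^+}{2c_j}-\sum_{j=1}^n(a-c_j)^+.
\]
There is a Hider strategy whose marginals satisfy~\eqref{H}, and a Searcher strategy with marginals
\[
q_j=r_j(b)+z_j,\qquad z_j=\min\{1,\,(k-F(b)-n+j)^+\},
\]
and any such strategies are optimal.
\end{theorem}

\begin{proof}
The left sum in~\eqref{eq:cross} is lower semicontinuous in $(a,b)$ and the right sum is upper semicontinuous, so each inequality defines a closed subset of $L$. These two subsets cover $L$. The right inequality holds at $(0,t_0)$, where the sum is at least $F(t_0)=k$. The left one holds at the other end, where $b=c_1$. As $L$ is connected, the subsets meet. At any common point $F(a)\ge k$, so $a\le t_0\le b$.

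By~\eqref{eq:cross}, there are non-negative numbers $p_j$ with sum $k$ that satisfy~\eqref{H}. The numbers $z_j$ distribute the amount $\rho=k-F(b)$ over locations $n,n-1,\ldots$ in turn, giving at most $1$ to each. On a horizontal segment of $L$ we have $\rho=i$ and $c_{n-i+1}\le a\le c_{n-i}$ for some $i$, where $c_{n+1}=0$. On a vertical segment we have $i\le\rho\le i+1$ and $a=c_{n-i}$. Either way, $z_j=0$ if $c_j>a$, and $z_j=1$ if $c_j<a$. Since $r_j(b)=0$ whenever $c_j\le a$, the numbers $q_j$ lie in $[0,1]$, sum to $k$ and satisfy~\eqref{S}.

Both vectors are marginals of mixed strategies, by systematic sampling \citep{Madow}. Explicitly, cut $[0,k)$ into half-open intervals of the given lengths, draw $U$ uniformly from $[0,1)$, and select the $k$ intervals that contain $U,U+1,\ldots,U+k-1$.

The bounds~\eqref{eq:local} hold at each location with $c_j\ge a$. If $c_j<a$, then $p_j=0$ and $q_j=1$, and we have instead $g_j(0,y)\ge c_j-a\ge g_j(x,1)$ for $x,y\in[0,1]$. Sum over $j$ and add $K=k(a+b)$.
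\end{proof}

\section{Other Alignment Games}\label{sec:other}

For completeness we treat the other three theorems of \citet{GL}. They do not require Lemma~\ref{lem:prices}.

\subsection{Non-equal Costs and Penalties}

Here both players may pick any subset of $[n]$. The payoff is $c(S\setminus H)+\pi(H\setminus S)$, where $\pi(A)=\sum_{j\in A}\pi_j$ for positive penalties $\pi_j$.

\begin{theorem}[Gerum and Lidbetter, Theorem 6]
Let $h$ pick $H$ with probability proportional to $\prod_{j\in H}c_j/\pi_j$. Then $(h,h^c)$ is optimal, and the value is $\sum_jc_j\pi_j/(c_j+\pi_j)$.
\end{theorem}

\begin{proof}
The strategy $h$ includes each $j$ independently with probability $p_j=c_j/(c_j+\pi_j)$. If the Hider and Searcher include $j$ with probabilities $x$ and $y$, its contribution is
\[
c_jy(1-x)+\pi_jx(1-y)=\frac{c_j\pi_j}{c_j+\pi_j}-(c_j+\pi_j)(x-p_j)\big(y-(1-p_j)\big).
\]
Either player's strategy makes the last term vanish.
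\end{proof}

The original states the value as $\sum_jc_jf([n]\setminus\{j\})/f([n])$, where $f(A)=\sum_{B\subseteq A}\prod_{j\in B}c_j/\pi_j$. This agrees with ours because $f(A)=\prod_{j\in A}(1+c_j/\pi_j)$.

\subsection{Unit Interval}

Now the players pick subintervals of $[0,1]$, and the payoff is the length $|H\triangle S|$.

\begin{theorem}[Gerum and Lidbetter, Theorem 4]
Suppose one player must use length $\alpha\in[0,1]$ and the other may use any length, and let $\mu=\min\{\alpha,1-\alpha\}$. An equal mixture of $[0,\alpha]$ and $[1-\alpha,1]$ is optimal for the restricted player. The better of $\emptyset$ and $[0,1]$ is optimal for the other. The value is $\mu$ if the Hider is restricted, and $1-\mu$ if the Searcher is.
\end{theorem}

\begin{proof}
The symmetric difference of the two end intervals has length $2\mu$. By the triangle inequality, their mixture yields at least $\mu$ against every measurable set. Applying this to the complement of the set shows that it yields at most $1-\mu$. The sets $\emptyset$ and $[0,1]$ yield $\alpha$ and $1-\alpha$ against every interval of length $\alpha$.
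\end{proof}

If both intervals have length $\alpha$, the payoff is $2\alpha-2|H\cap S|$. The game is then equivalent to the equal-length case of the continuous Number Hides Game, solved by \citet{BBF}. To our recollection, linearly decreasing weights like those below already appear there, and we claim no novelty for the strategy.

Let $0<\alpha\le1$ and $M=\lfloor1/\alpha\rfloor$. The strategy $\sigma$ picks $[(i-1)\alpha,i\alpha]$ with probability $\frac{2(M+1-i)}{M(M+1)}$ for $i=1,\ldots,M$, and then reflects it about $1/2$ with probability $1/2$.

\begin{theorem}[Gerum and Lidbetter, Theorem 5, corrected]\label{thm:interval}
Suppose both players must use length $\alpha\in(0,1]$.
\begin{enumerate}[(i)]
\item The strategy $\sigma$ is optimal for both players, and the value is
\[
v=\frac{2\alpha(M^2-M-1)+2}{M(M+1)}.
\]
\item Let $\delta=(1+\alpha)/(M+1)$. The equal mixture of $[i\delta-\alpha,i\delta]$, $i=1,\ldots,M$, is also optimal for the Searcher.
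\item Let $d=(1-\alpha)/M$. The equal mixture of $[id,id+\alpha]$, $i=0,\ldots,M$, is optimal for the Hider if and only if $\alpha>1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $w=\frac{(2M+1)\alpha-1}{M(M+1)}$, so that an expected overlap of $w$ corresponds to the payoff $2\alpha-2w=v$.

For (i), the strategy $\sigma$ covers almost every $x\in[0,1]$ with probability
\[
\frac{2M-\lfloor x/\alpha\rfloor-\lfloor(1-x)/\alpha\rfloor}{M(M+1)}.
\]
This function has period $\alpha$, so every interval of length $\alpha$ has the same expected overlap with $\sigma$. On $[0,\alpha]$ the two floor terms integrate to $0$ and $1-\alpha$, so that overlap is $w$.

For (ii), note that $\delta\ge\alpha$. The points the Searcher leaves uncovered lie in a set of period $\delta$ that has length $\delta-\alpha$ per period. Any Hider interval therefore has expected overlap at least $(\alpha-(\delta-\alpha))/M=w$.

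For (iii), if $\alpha>1/2$ then $M=1$ and the mixture is $\sigma$. Otherwise $M\ge2$. Since $d<\alpha$, the reply $[d,d+\alpha]$ meets the first three Hider intervals, and its expected overlap is at least
\[
\frac{\alpha+2(\alpha-d)}{M+1}>\frac{2\alpha-d}{M+1}=w.\qedhere
\]
\end{proof}

\citet{GL} assert that the mixture in (iii) is always optimal, on the grounds that no reply meets more than two of its intervals. In their example $\alpha=0.4$, the reply $[0.3,0.7]$ meets all three and holds the payoff to $2/5$, while $v=7/15$. Their value and their Searcher strategy are correct, by (i) and (ii).

\section{Conclusions}

With equal costs and penalties, the discrete games considered here differ only in the prices that make the marginals add up to the required sizes. Table~\ref{tab:prices} lists these prices. Once they are chosen, optimality is checked one location at a time.

\begin{table}[ht]
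\centering
\caption{Prices for discrete alignment games with equal costs and penalties ($1\le k\le n/2$)}
\label{tab:prices}
\begin{tabular}{lccl}
\toprule
\textbf{Scenario} & $a$ & $b$ & \textbf{Result}\\
\midrule
Both unrestricted & $0$ & $0$ & Lemma~\ref{lem:prices}\\
Hider picks $k$, Searcher unrestricted & $0$ & $c_{2k}$ & Theorem~\ref{thm:one}\\
Both pick one, Case 1 & $t$ & $t$ & Theorem~\ref{thm:main}\\
Both pick one, Case 2 & $c_n$ & $c_{M+1}$ & Theorem~\ref{thm:main}\\
Both pick $k$ & \multicolumn{2}{c}{on $L$, satisfying~\eqref{eq:cross}} & Theorem~\ref{thm:kk}\\
\bottomrule
\end{tabular}
\end{table}

The prices also explain the threshold $M$ of Case 2. The Hider fills locations in decreasing order of cost, each up to the level $r_j(c_n)$ beyond which the Searcher would prefer it to the cheapest location, and $M$ is the number he can fill completely. The payoff still separates when costs and penalties differ, but we have not determined the prices for that setting under size constraints.

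\end{document}
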